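# Permutation-based association testing in nearly linear time

Claude

*Autonomous unpublished manuscript*

This report shows that the exact permutation p-value of a linear association statistic can be compared with a very small significance level $p_1$, with prescribed error probabilities, in nearly linear time. For Pearson's correlation, burden tests and linear rank tests on $n$ individuals, the cost is that of $\mathrm{polylog}(n/p_1)$ permutations. This holds for every data set and every level. For an arbitrary score matrix, the time is nearly linear in the size of the matrix at all polynomially small levels.

Hecker, Ruczinski, Coull and Lange [1] reduce each random permutation to one bit, which records whether the permuted statistic reaches the observed one. Their sequential test is asymptotically optimal among all tests based on these bits. This optimum is expensive: confirming a significant association takes at least order $\log(1/\alpha)/p_1$ permutations, where $\alpha$ is the error probability and typically $p_1=5\cdot10^{-8}$. We show that for linear statistics the factor $1/p_1$ comes from the reduction to bits and can be avoided.

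## Setting

Let $U$ be the uniform distribution on the symmetric group $\mathfrak S_n$, $n\ge2$. We identify a permutation $\pi$ with the set of cells $(i,\pi(i))$ of an $n\times n$ matrix. A *matching* is a set of cells with distinct rows and distinct columns. For a matching $J$, we write $U(\cdot\mid J)$ for $U$ conditioned on $J\subset\pi$.

Given integer scores $|c_{ij}|\le W$ and an integer $t$, the observed value, let
$$S(\pi)=\sum_{i=1}^n c_{i\pi(i)},\qquad A=\{\pi:S(\pi)\ge t\},\qquad\theta=U(A).$$
This is the general linear permutation statistic of Hoeffding [2]. We call $c$ *Monge* if
$$c_{ij}+c_{i'j'}\ge c_{ij'}+c_{i'j}\qquad\text{for } i<i',\ j<j'.$$
Every product $c_{ij}=a_ia'_j$ of a genotype score and a phenotype is Monge once both vectors are sorted. This covers the tests named above.

As in [1], the hypotheses are
$$H_1:\ \theta\le p_1\qquad\qquad H_2:\ \theta\ge p_2,$$
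with $0<p_1<p_2<1$. For a large absolute constant $C_0$, put
$$\epsilon=\min\Big(1,\frac{p_2}{p_1}-1\Big),\qquad L=\Big\lceil\frac{C_0}{\epsilon}\log\frac{nW}{p_1}\Big\rceil,\qquad\kappa=1+\frac{\log(1/p_1)}{\log n}.$$
Time counts bit operations and evaluations of single scores $c_{ij}$.

## Block sketching framework: Objects and results

The closest earlier result is due to Droz [3]. He averages over random cosets of a cyclic subgroup by a fast Fourier transform, and so estimates the p-value of a correlation to constant relative error in time $\tilde O(n+1/\theta)$. For the two-sample log-rank test, Vandin et al. [4] give a polynomial approximation scheme by dynamic programming. For independent binary variables the problem is that of counting knapsack solutions, where nearly linear time was reached recently [5, 6]. Importance sampling and multilevel splitting [7, 8] are used in practice, but we know of no comparable worst-case guarantee for them.

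Our basic object represents exponentially many permutations at once. Fix an integer $b$ and let $r=\lfloor n/b\rfloor$. The *sketch* $Y$ of a permutation $\pi$ is generated as follows.

- Each cell of $\pi$ receives an independent uniform label in $\{1,\dots,r\}$, which its row and column inherit. The rows and columns with a common label form a *block*.
- Each block receives a list of $b$ bijections from its rows to its columns. One entry, in a uniformly random position, is the restriction of $\pi$. The others are independent and uniform.

The sketch records only the row labels, the column labels and the lists. If $\pi\sim U$, then given $Y$ the blocks choose their list entries independently and uniformly.

We show that, after a few exceptional cells are accounted for, the sketch says almost nothing about whether $\pi\in A$. Conditioning on it therefore barely changes the p-value, and it turns $S$ into a sum of independent variables.

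**Theorem.** *Let $0<\alpha<1/2$. There are randomized algorithms that compute an estimate $\hat\theta$ with the following properties.*

*1.) For every input,*
$$\mathbf P\Big[|\hat\theta-\theta|>\tfrac{\epsilon}{5}\max(\theta,p_1)\Big]\le\alpha .$$
*The test that accepts $H_1$ exactly when $\hat\theta\le(1+\epsilon/2)p_1$ has both error probabilities at most $\alpha$.*

*2.) For an arbitrary matrix $c$, the running time is at most*
$$\big(n^2L^{O(1)}+n^{5/3}L^{O(\kappa)}\big)\log(1/\alpha).$$

*3.) For a Monge matrix $c$, the running time is at most*
$$n\,L^{O(1)}\log(1/\alpha).$$

**Remark 1.** *For fixed $\epsilon$ and $W\le n^{O(1)}$, the bound in 2.) is $\tilde O(n^2)\log(1/\alpha)$ whenever $p_1\ge\exp(-c_0(\log n)^2/\log\log n)$, with a small constant $c_0>0$. We do not obtain polylogarithmic dependence on $1/p_1$ for arbitrary matrices at all levels. The exponents of $L$ are large, so the Theorem is a complexity result, and we claim no practical advantage at present sample sizes.*

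**Remark 2.** *An elementary reduction indicates that the restriction to linear statistics is needed. Take a complete graph with polynomially bounded nonnegative edge weights, and add a separate $k$-clique of total weight $w^*$. Add a large constant to all these edge weights. Let the $n$ vertices be individuals and the $k$ new vertices the cases. Give each edge a doubleton variant with the weight of that edge. Give each vertex a singleton variant, weighted so that all linear terms of the SKAT statistic $\sum_v w_v(\sum_i g_{iv}(y_i-\bar y))^2$ agree. The statistic is then an increasing affine function of the total edge weight among the cases. So $\theta=\binom nk^{-1}$ if no original $k$-clique has weight at least $w^*$, and $\theta$ is at least twice as large otherwise. A test running in time $n^{O(1)}p_1^{-1+\Omega(1)}$ would thus refute the weighted clique hypothesis [16].*

## Proof of the Theorem

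Several ideas are borrowed. The partition in Lemma 2 is the spread approximation of [9]. Hiding a spread set among random decoys by a second moment argument follows [10]. The mountain-climbing path in Lemma 6 is that of Dyer, Jerrum and Müller [11], used here with weights. The balanced tilt in Lemma 7 has a counterpart for independent variables in [5, 6].

Implied constants are absolute, and $C_0$ is chosen last. It will suffice to achieve, with probability at least $0.9$,
$$|\hat\theta-\theta|=O\big((\theta+p_1)/L\big).\tag{1}$$
In Lemmas 1–5 we assume $n\ge L^{100}$ and $L^{11}\le b\le n^{1/3}$. In Lemmas 1–4 we also assume $\theta\ge p_1/L$, so that $\theta\ge e^{-L/2}$. We write $\nu=U(\cdot\mid A)$, and call two laws *close* if their total variation distance is $O(1/L)$.

We use three published results.

**(C)** [13, Proposition 1.1] Let $E$ be a set of cells, $\pi\sim U$ and $m=\mathbf E|\pi\cap E|$. Then $\mathbf P[\,||\pi\cap E|-m|\ge s]\le2e^{-s^2/(4m+2s)}$. In particular, $|\pi\cap E|\in[m/2-30L,\,2m+30L]$ except with probability $e^{-2L}$.

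**(KL)** [14, Theorem 1.8] Let $B\subset\mathfrak S_m$ have density $a$, and suppose $U(B\mid J)\le4^{|J|}a$ for all matchings $J$. Then for $d\le\min(\frac18\log\frac1a,10^{-5}m)$,
$$\|1_B^{=d}\|_2^2\le a^2\big(Cd^{-1}\log(1/a)\big)^d .$$
Here $1_B^{=d}$ is the projection onto the isotypic components with $\lambda_1=m-d$.

**(JSV)** [15] Given a nonnegative matrix with positive permanent, one can sample a permutation with probability proportional to the product of its entries, up to total variation $\eta$, in time polynomial in the bit size and $\log(1/\eta)$.

**Lemma 1.** *There are numbers $x_e\ge1$, one for each cell, with $\sum_e1/x_e\le L^2$, such that every matching $J$ with $|J|\le L$ satisfies*
$$\nu(J\subset\pi)\le\prod_{e\in J}L^5\Big(\frac1n+\frac1{x_e}\Big).$$
*They can be found in time $n^2L^{O(1)}$ with probability $0.99$. For Monge $c$ one can take $x_{(i,j)}=\bar\imath\,\bar\jmath$, where $\bar\imath=\min(i,n+1-i)$.*

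*Proof.* It suffices to show, for $|J|<L$ and each cell $e=(i,j)$ whose row and column are missed by $J$, that
$$U(A\mid J\cup e)\le O(L^4)(1+n/x_e)\,U(A\mid J)+e^{-L}.\tag{2}$$
Indeed, iteration gives $U(A\mid J)\le2\theta\prod_{e\in J}O(L^4)(1+n/x_e)$, and $U(J\subset\pi)\le(2/n)^{|J|}$.

Put $G_e(u,v)=c_{ij}+c_{uv}-c_{iv}-c_{uj}$. This is the decrease in $S$ when $e$ and $(u,v)$ are replaced by $(i,v)$ and $(u,j)$.

Suppose that $G_e\le g$ for at least $yn$ pairs $(u,v)$, where $y\ge200L$. By (C), a permutation from $U(\cdot\mid J\cup e)$ contains at least $y/4$ such cells outside $J\cup e$, except with probability $e^{-2L}$. The result of a replacement determines both the original permutation and $(u,v)$. Hence
$$U(A\mid J\cup e)\le\frac{4n}{y}\,U(S\ge t-g\mid J)+e^{-2L}.\tag{3}$$
Let $y_e=n^{-1}\#\{(u,v):G_e(u,v)\le0\}\ge1$. Using (3) with $g=0$, or the trivial factor $n$ when $y_e<200L$, we get
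$$U(A\mid J\cup e)\le O(Ln/y_e)\,U(A\mid J)+e^{-2L}.\tag{4}$$

*Monge matrices.* Deleting the rows and columns of $J$ preserves the Monge property and reduces each of $\bar\imath,\bar\jmath$ by a factor at most $L$. So we may take $J=\emptyset$ and prove (2) with $O(L^2)$. By transposing and reversing both orders, assume $i\le j$ and $i+j\le n+1$.

All pairs with $u\ge i$ and $v\le j$ have $G_e\le0$, so $y_e\ge j/2$. Since $x_e\le ij$, inequality (4) suffices if $j\ge n/2$ or $i\le200L$.

Otherwise (C) shows that, except with probability $3e^{-2L}$, a permutation containing $e$ has

- at least $i/20$ cells $(i',j'')$ with $i'<i$ and $j''>j$,
- at least $j/20$ cells $(i'',j')$ with $i''>i$ and $j'<j$,
- only $O(ij/n+L)$ cells in the corner $[1,i)\times[1,j)$.

Replace $(i',j''),(i,j),(i'',j')$ by $(i',j'),(i,j''),(i'',j)$. This sorts two inverted pairs in turn, so $S$ does not decrease. The original permutation is recovered from the result by naming one cell in its corner. Double counting gives (2) with the factor $n\cdot O(ij/n+L)/(ij)$.

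*Arbitrary matrices.* Note that $G_{(i,j)}(u,v)=-G_{(i,v)}(u,j)$. For any set $K$ of columns, it follows that $\sum_{j\in K}y_{(i,j)}\ge|K|^2/2$. So each row, and likewise each column, contains at most $2y$ cells with $y_e\le y$. In particular, $\sum_e n/y_e=O(n^2\log n)$.

For each $e$, sample pairs $(u,v)$ until $\Theta(L)$ of them have $G_e\le0$. This gives a power of two $\tilde y_e$ with $\tilde y_e\le y_e\le4\tilde y_e$. A median of $O(L)$ further samples gives $g_e$ such that each of $G_e\le g_e$ and $G_e\ge g_e$ holds for at least a third of all pairs. With probability $0.99$, all these computations succeed within time $n^2L^{O(1)}$.

Group the cells into classes by $\tilde y_e$, and sort each class by decreasing $g_e$. Let $x_e$ be the position of $e$ in its class. Then $\sum_e1/x_e=O(\log^2n)\le L^2$.

Let $\ell$ be a large constant multiple of $L$. If $x_e<64\ell\tilde y_e$, then (4) gives (2). Otherwise take the first $x_e$ cells of the class and discard those that share a row or column with $J$. Each row and column contains at most $8\tilde y_e$ cells of the class. We can therefore greedily extract disjoint matchings of size $\ell$ whose union $E$ has $x_e/2\le|E|\le x_e$.

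Call $e'=(i',j')\in E$ *usable* for $\sigma\supset J$ if $e'\notin\sigma$ and $G_{e'}(\sigma^{-1}(j'),\sigma(i'))\ge g_{e'}$. Inserting a usable cell by a transposition raises $S$ by at least $g_{e'}\ge g_e$.

Let $\sigma\sim U(\cdot\mid J)$. Within one of the matchings, expose the two partners of one cell at a time, skipping cells whose row or column is already exposed. Each exposure causes at most two skips, so there are at least $\ell/3$ trials. Each trial finds a usable cell with conditional probability at least $1/3-O(L/n)\ge1/4$.

By a Chernoff bound, a union bound over the matchings and (C), except with probability $2e^{-2L}$ there are at least $x_e/40$ usable cells and $|\sigma\cap E|=O(x_e/n+L)$. A given permutation arises from such $\sigma$ by insertion in at most $n\cdot O(x_e/n+L)$ ways. Hence
$$U(S\ge t-g_e\mid J)\le O(1+Ln/x_e)\,U(A\mid J)+2e^{-2L}.$$
Together with (3) for $g=g_e$ and $y=n/3$, this proves (2). □

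We also sketch matchings from which some rows and columns have been deleted, always with the same $r$ and $b$. Let $\pi\sim U$ have sketch $Y$, and draw $\pi'$ independently from the conditional law given $Y$. Then each block is independently *frozen* with probability $1/b$, meaning that $\pi'$ copies $\pi$ there. Every other block is rematched uniformly. For any functions $\varphi,\varphi'$,
$$\mathbf E\big[\mathbf E(\varphi\mid Y)\,\mathbf E(\varphi'\mid Y)\big]=\mathbf E[\varphi(\pi)\varphi'(\pi')].\tag{5}$$

**Lemma 2.** *The set $A$ can be partitioned into a remainder of $\nu$-measure at most $1/L$ and pieces $B$. Each piece has a matching $M$ with $|M|\le L$, contained in all its members, such that:*

*(i) $U(e\in\pi\mid B)\le3/n$ for every $e\notin M$.*

*(ii) For every $F\subset M$, the laws of the sketch of $\pi\setminus F$ under $U(\cdot\mid B)$ and $U(\cdot\mid M)$ are close.*

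*Proof.* While the remaining set $A'$ has $U(A')>\theta/L$, choose $M$ maximizing $2^{-|M|}U(A'\mid M)$ and split off $B=\{\pi\in A':M\subset\pi\}$. Comparison with the empty matching gives $|M|\le L$ and $a:=U(B\mid M)\ge e^{-L}$. Maximality gives $U(B\mid M\cup J)\le2^{|J|}a$, which implies (i).

View $\varphi=1_B/a$ as a function on $\mathfrak S_m$, where $m=n-|M|$. Then
$$\|\varphi^{=d}\|_2^2\le O(L)^d\qquad(1\le d\le L).$$
This follows from (KL) if $d\le\frac18\log\frac1a$, and from $\|\varphi\|_2^2=1/a\le e^{8d}$ otherwise.

Condition on the labels of $M\setminus F$. Consider the sketch of $\pi\setminus M$ in which the true bijection is also revealed on the blocks with these labels. The sketch of $\pi\setminus F$ can be simulated from it. Identity (5) holds for this enlarged sketch, with at most $L$ additional frozen blocks.

Thus $\pi'=\pi h$, where $h$ is uniform in a random Young subgroup. This subgroup is independent of $\pi$, and its law is invariant under conjugation. Its orbits are the unfrozen blocks and the single rows of the frozen blocks. By Chernoff bounds there are at most $R=\lceil5n/b\rceil$ orbits, except with probability $e^{-2L}$.

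Given the orbit sizes $\omega$, Schur's lemma and Young's rule show that the averaging operator acts on the $\lambda$-isotypic component as the scalar $K_{\lambda\omega}/\dim\lambda$, where $K_{\lambda\omega}$ is the Kostka number. Let $d=m-\lambda_1$, and let $\lambda^*$ be $\lambda$ without its first row.

A semistandard tableau of given content is determined by its part in $\lambda^*$. The hook-content formula therefore gives $K_{\lambda\omega}\le\dim\lambda^*\cdot(R+d)^d/d!$. For $d\le m/2$, counting standard tableaux with $1,\dots,d$ in the first row gives $\dim\lambda\ge\binom{m-d}{d}\dim\lambda^*$. Hence for $d\le m/20$,
$$\frac{K_{\lambda\omega}}{\dim\lambda}\le\Big(\frac{R+d}{m-2d}\Big)^d .$$
This is $O(1/b)^d$ for $d\le L$, and at most $e^{-2L}$ for $L<d\le m/20$. For $d>m/20$, the hook-content formula for $\lambda$ itself gives
$$\frac{K_{\lambda\omega}}{\dim\lambda}\le\frac1{m!}\prod_{k=1}^m\big(R+\min(k,\lambda_1)\big)=\binom{m+R}{R}\prod_{k=\lambda_1+1}^m\frac{R+\lambda_1}{R+k}=e^{-\Omega(m)},$$
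because $R/m$ is small.

By (5), the chi-square distance between the two laws of the enlarged sketch is at most
$$\sum_{d=1}^LO(L/b)^d+2e^{-2L}\|\varphi\|_2^2=O(L^{-2}).\qquad\square$$

For matchings $M,M'$, call a cell of $M'$ *inner* if both its row and its column are used by $M$. Let $h(M,M')$ be the number of inner cells.

**Lemma 3.** *Delete at most $L$ rows and as many columns. For a matching $M$ in the remaining matrix, let $\Phi_M$ be the likelihood ratio of the sketch under $U(\cdot\mid M)$ with respect to the sketch under $U$. If $|M|,|M'|\le L$, then*
$$\mathbf E[\Phi_M\Phi_{M'}]\le(1+O(1/L))\,(6n/b)^{h(M,M')}.$$

*Proof.* Let $m$ be the remaining size and $h=h(M,M')$. By (5), the left side is at most $m^{|M'|}\,\mathbf P[M'\subset\pi'\mid M\subset\pi]$.

Consider the inner cells first. All blocks have size at least $b/2$, except with probability $re^{-b/10}\le b^{-L}$. In an unfrozen block of this size, each prescribed cell appears with conditional probability at most $3/b$. Any $k\le L$ given rows all lie in frozen blocks with probability at most $(1/b+L/r)^k\le(2/b)^k$. Summing over the set of frozen rows, all inner cells appear with probability at most $(6/b)^h$.

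Now add the other cells of $M'$ one at a time. Suppose the column of the next cell is not used by $M$. The joint law of $(\pi,\pi')$ is invariant under permutations of the columns. So all columns missed by $M$ and by the earlier cells are equally likely partners of its row. Its conditional probability is therefore at most $1/(m-2L)$. The case of an unused row is symmetric. Multiplying the bounds proves the claim. □

Fix $\tau$ with $L^8n/b\le\tau\le n/L^3$. *Flag* each cell of $\pi$ independently with probability
$$f_e=\frac{\tau}{\tau+x_e}.$$
For $\pi\sim\nu$, let $M$ be the matching of its piece, with $M=\emptyset$ on the remainder. We have $\sum_ef_e\le\tau L^2\le n/L$. By Lemma 2(i),
$$\mathbf P[\text{some flagged cell lies outside }M]=O(1/L).\tag{6}$$

Each cell $e=(i,j)$ has a set $V(e)$ of *marks*, under one of two conventions.

- *Cell marks:* $V(e)=\{e\}$, with $q_e=\min(1,L^8/x_e)$.
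- *Line marks*, for Monge $c$: $V(e)$ consists of row $i$ and column $j$, with $q_i=\min(1,L^8/\bar\imath)$ and $q_j=\min(1,L^8/\bar\jmath)$.

The decoy set $D$ contains each mark $z$ independently with probability $q_z$. The likelihood ratio of $D\cup V(F)$ with respect to $D$, at a set $X$, is $\prod_{z\in V(F)}1[z\in X]/q_z$. The product of two such ratios has mean $\prod_{z\in V(F)\cap V(F')}q_z^{-1}$.

**Lemma 4.** *Let $F$ be the set of flagged cells of $M$, and let $(M',F')$ be an independent copy of $(M,F)$. Under either convention,*
$$\mathbf E\Big[(6n/b)^{h(M\setminus F,\,M'\setminus F')}\prod_{z\in V(F)\cap V(F')}q_z^{-1}\Big]\le1+O(1/L).$$

*Proof.* Fix $(M,F)$, and put $a_e=\prod_{z\in V(e)\cap V(F)}q_z^{-1}$. Averaging over the flags of $M'$ bounds the expression by $\prod_{e\in M'}(1+\zeta_e)$, where
$$\zeta_e=f_e(a_e-1)+(1-f_e)\frac{6n}{b}\,1[\text{$M$ uses the row and the column of }e].$$
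Expand the product and apply Lemma 1. Its expectation is at most $\exp\big(L^5\sum_e\zeta_e(1/n+1/x_e)\big)$. Since $\tau\le n$,
$$f_e\Big(\frac1n+\frac1{x_e}\Big)\le\frac1{x_e},\qquad(1-f_e)\Big(\frac1n+\frac1{x_e}\Big)\le\frac1\tau .$$
So the exponent is at most $L^5\sum_e(a_e-1)/x_e+6L^7n/(b\tau)$. The second term is at most $6/L$.

For cell marks, $q_e^{-1}-1\le x_e/L^8$, so the sum is at most $L^{-7}$. For line marks, $q_i^{-1}-1\le\bar\imath/L^8$ and $\sum_j1/\bar\jmath\le L$, so the sum is at most $2L^{-6}+L^{-14}$. □

The next three lemmas concern Monge matrices. For positive weights $w_e$, write $w(\pi)=\prod_{e\in\pi}w_e$. A *cross ratio* is a quotient $w_{ij}w_{i'j'}/(w_{ij'}w_{i'j})$.

**Lemma 5.** *Let $c$ be Monge. In time $nL^{O(1)}$ one can draw a partition of the rows and columns into square blocks $0,1,2,\dots$, and weights $w_e\in[1/n,n]$ inside the blocks, such that with probability $0.95$:*

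*(i) All blocks have size $L^{O(1)}$. The cross ratios in block $0$ are at most $nL^{O(1)}$. In the other blocks the weights lie in $[L^{-O(1)},1]$.*

*(ii) The law $\mu\propto w$ on permutations respecting the blocks satisfies $|\mu(A)-\theta|=O((\theta+p_1)/L)$.*

*Proof.* Use line marks, $b=L^{11}$, $\tau=n/L^3$ and $\rho=b/r$.

Given $\pi$ and a set $X$ of marks, define the *merged labelling* $Y^*$ as follows. A cell of $\pi$ whose row or column lies in $X$ gets label $0$. Every other cell independently gets label $0$ with probability $\rho$, and each label $1,\dots,r-b$ with probability $1/r$. Only the row and column labels are recorded.

If $|X|\le b$, then $Y^*$ can be simulated from $X$ and the sketch. Complete the set of labels seen on $X$ to $b$ labels, merge these into label $0$, and renumber the others.

Let $Q$ be the law of $(X,Y^*)$ when $X=D$ and $\pi\sim U$ are independent. The algorithm samples from $Q$. Let $X^2$ be the set of cells with both row and column in $X$, and put
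$$w_e=\begin{cases}\rho\big(1-f_e+f_e/(q_iq_j)\big),&e=(i,j)\in X^2,\\ 1-f_e,&\text{otherwise.}\end{cases}$$

*(i)* Since $\mathbf E|D|\le2L^9$, Markov's inequality and Chernoff bounds give the block sizes. We have $1\le x_eq_iq_j\le L^{16}$ and $L^{19}\le\rho\tau\le2L^{19}$. Hence $1\le w_e/(1-f_e)\le L^{20}$.

The quotient $(1-f_{ij})/(1-f_{i'j})$ lies between $1$ and $\bar\imath/\bar\imath'$ for every $j$. So the cross ratios of $1-f$ are at most $n$, and those of $w$ are at most $nL^{40}$.

A given cell lies inside a block other than $0$ with probability at most $1/n+1/r\le3b/n$. At most $n/L^{12}$ cells have $x_e\le n/L^{14}$. With probability $1-O(1/L)$ none of them lies in such a block, which gives the last claim.

*(ii)* The number of cells of $\pi$ meeting $X$ is $|X|-|\pi\cap X^2|$. So the probability that a block-respecting $\pi$ produces $Y^*$ is proportional to $\rho^{|\pi\cap X^2|}$. Summing over block-respecting permutations, put
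$$\Theta_A=\frac{\sum_{\pi\in A}w(\pi)}{\sum_\pi\rho^{|\pi\cap X^2|}}.$$
Let $P$ be the law of $(X,Y^*)$ when $\pi\sim\nu$, $F$ is the set of its flagged cells, and $X=D\cup V(F)$. Summing over $F$ gives $dP/dQ=\Theta_A/\theta$. In particular, $\mathbf E_Q\Theta_A=\theta$.

Suppose $\theta\ge p_1/L$. We show in three steps that $P$ and $Q$ are close.

First, by (6) we may replace $F$ by $F\cap M$. Then $|X|\le L^{10}$ except with probability $O(1/L)$. Given the piece, $(F,X)$ is independent of $\pi$. By Lemma 2(ii) for the whole permutation, we may draw $\pi$ from $U(\cdot\mid M)$.

Second, we may draw $\pi$ from $U(\cdot\mid M\setminus F)$ instead. Fix $(M,F,X)$. Under both laws, the lines in $X\supset V(F)$ have label $0$, and the labels of $M\setminus F$ have the same distribution and are independent of the rest. The remaining rows and the remaining columns are separately exchangeable. It therefore suffices to compare the label counts of the $m=n-|M\setminus F|$ other cells.

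If $k\le|X|$ of these cells meet $X$, the count of label $0$ is $k+\mathrm{Bin}(m-k,\rho)$. Given this count, the others are multinomial with equal probabilities. By unimodality of the binomial law, changing $k$ by one costs $O((m\rho)^{-1/2})=O(1/b)$ in total variation. The total cost is $O(|X|/b)=O(1/L)$.

Third, consider $X$ together with the sketch of $\pi\sim U(\cdot\mid M\setminus F)$, averaged over $(M,F)$. By Lemmas 3 and 4, its chi-square distance from an independent pair of $D$ and a sketch under $U$ is $O(1/L)$. This gives total variation $O(L^{-1/2})$.

To obtain $O(1/L)$ in this last step, we use the slack in Lemma 1. Its proof gives the factor $O(L^4)$ in place of $L^5$. With this factor, the exponent in Lemma 4 is $O(L^{-2})$. The factor in Lemma 3 is in fact $1+O(L^2/n)$. So the chi-square distance is $O(L^{-2})$, and merging labels shows that $P$ and $Q$ are close.

It follows that $\mathbf E_Q|\Theta_A-\theta|=O(\theta/L)$. If $\theta<p_1/L$, this expectation is at most $2\theta$. Taking $t=-nW$ gives $\mathbf E_Q|\Theta_{\mathfrak S_n}-1|=O(1/L)$. Since $\mu(A)=\Theta_A/\Theta_{\mathfrak S_n}$, Markov's inequality proves (ii). □

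**Lemma 6.** *Let $c$ be an $m\times m$ Monge matrix, let $w$ have cross ratios at most $\Gamma$, and let $\mu_\beta(\pi)\propto w(\pi)e^{\beta S(\pi)}$ with $\beta\ge0$. Then for every $x$,*
$$\mu_\beta(S<x)\,\mu_\beta(S\ge x)\le m^2\Gamma\;\mathbf E_\beta\big[e^{-\beta(S-x)}1_{S\ge x}\big].$$

*Proof.* Let $S(\pi)<x\le S(\sigma)$. We construct a path of pairs $(\pi^*,\sigma^*)$ from $(\pi,\sigma)$ to $(\sigma,\pi)$. Each step changes only one coordinate, and every pair is *admissible*, meaning that
$$S(\pi^*)+S(\sigma^*)\ge S(\pi)+S(\sigma).$$

Treat the nontrivial cycles of $\pi\cup\sigma$ in the order of their smallest rows. List the rows of the current cycle as $i_0,\dots,i_l=i_0$, with columns $j_s=\pi(i_{s-1})=\sigma(i_s)$. Let $i_0$ be its smallest row and $i_g$ its largest. Let $I_s$ be the closed interval with endpoints $i_{s-1}$ and $i_s$.

For a *position* $(u,v)$ with $1\le u\le g<v\le l$, exchange the values of the two permutations on the rows $i_u,\dots,i_{v-1}$. The first now uses $j_u$ twice and misses $j_v$, and the second does the opposite. Repair them by choosing endpoints $i$ of $I_u$ and $i'$ of $I_v$, and setting $\pi^*(i)=j_v$ and $\sigma^*(i')=j_u$.

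The sum of the two scores changes by $\phi(i)-\phi(i')$, where $\phi(k)=c_{kj_v}-c_{kj_u}$ is monotone in $k$. So if $i\in I_v$, some choice of $i'$ is admissible, and symmetrically. Any two admissible choices at one position are joined by admissible steps, through the choice that maximizes $\phi(i)$ and minimizes $\phi(i')$.

Join $(u,v)$ to $(u+1,v)$ if $i_u\in I_v$. Choosing $i=i_u$ at both positions gives the same $\pi^*$, so this edge can be crossed by an admissible step. Likewise join $(u,v)$ to $(u,v+1)$ if $i_v\in I_u$.

The degree of a position is the number of endpoints of its two intervals, other than $i_0$ and $i_g$, that lie in the other interval. This number is $0$ or $2$ when the four endpoints are distinct. The remaining positions are $(g,g+1)$ and $(1,l)$. They coincide if $l=2$, and both have degree $1$ otherwise. So they are connected.

At $(g,g+1)$, the choice $i=i'=i_g$ leaves the cycle unchanged. At $(1,l)$, the choice $i=i'=i_0$ exchanges it completely. This gives the path.

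Take the first pair on the path with $S(\pi^*)\ge x$. The previous pair has the same $\sigma^*$ and a first coordinate with score below $x$. Hence $S(\pi)+S(\sigma)\le x+S(\sigma^*)$. The repair changes the product of the weights by one cross ratio, so
$$\mu_\beta(\pi)\mu_\beta(\sigma)\le\Gamma\,e^{-\beta(S(\pi^*)-x)}\mu_\beta(\pi^*)\mu_\beta(\sigma^*).$$

From $(\pi^*,\sigma^*,i,i')$ we can undo the repair. This recovers $\pi\cup\sigma$ and the current cycle. The exchanged arc is the one between $j_u$ and $j_v$ that contains the largest row. So $(\pi,\sigma)$ is determined, and summing proves the claim. □

**Lemma 7.** *Let $c$ be Monge and let $\mu$ be as in Lemma 5(i). Let $Z$ be either the score of block $0$ or the total score of the other blocks. For any integer $x$, one can estimate $T(x)=\mu(Z\ge x)$ within $T(x)/L+e^{-L}$, with probability $1-e^{-L}$, in time $nL^{O(1)}$.*

*Proof.* Write $Z=\sum_sZ_s$ as a sum over independent blocks of sizes $n_s$. Let $\mu_\beta\propto e^{\beta Z}\mu$ and $\psi(\beta)=\log\mathbf E_\mu e^{\beta Z}$. Then
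$$T(x)=e^{\psi(\beta)-\beta x}\gamma(\beta),\qquad\gamma(\beta)=\mathbf E_\beta\big[e^{-\beta(Z-x)}1_{Z\ge x}\big].\tag{7}$$

By (JSV), one block can be sampled from $\mu_\beta$ in time $L^{O(1)}$, with total variation error $e^{-L^2}$. To control the bit size, first subtract optimal dual potentials of the assignment problem from $\log w_e+\beta c_e$. All entries are then at most $1$ and some permutation has all entries $1$, so we may round to $L^{O(1)}$ bits.

Let $\Delta_s$ be the largest $|G_e(u,v)|$ within block $s$. The range of $Z_s$ is at most $n_s\Delta_s$. Put $\Sigma(\beta)=\sum_s\min(1,\beta^2\Delta_s^2)$. We need two bounds.

First,
$$\mu_\beta\big(\beta(\max Z_s-Z_s)\ge u\big)\le e^{-u}/\mu(Z_s=\max Z_s)\le e^{-u+L^{O(1)}}.$$
Together with the range bound, this gives
$$\beta^2\psi''(\beta)\le L^{O(1)}\Sigma(\beta).\tag{8}$$

Second, consider a block other than $0$. Pair the bijections that differ by the transposition attaining $\Delta_s$. In each pair, one member has $(1-\sqrt{d\mu_\beta/d\mu})^2=\Omega(\min(1,\beta^2\Delta_s^2))$, where the density is that of the block. The smaller masses of the pairs sum to at least $L^{-O(1)}$. Indeed, two prescribed cells can be inserted by two transpositions, which is an at most $n_s^2$-to-one map and changes the weight by a factor $L^{O(1)}$. Multiplying Hellinger affinities over these blocks gives, for a constant $C_1$,
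$$\mathbf E_\beta\,e^{(\psi(\beta)-\beta Z)/2}\le\exp\big(-\Sigma(\beta)/L^{C_1}\big).\tag{9}$$

Use the grid $\beta_0=0$, $\beta_k=(1+L^{-C_2})^{k-1}/(100nW)$. End it at the first point where $\beta_k\ge nL^2$ or $\Sigma(\beta_k)\ge L^{C_1+1}$. It has $L^{O(1)}$ points. By (8), for large $C_2$ consecutive laws satisfy
$$1+\chi^2(\mu_{\beta_{k+1}}\,\|\,\mu_{\beta_k})=e^{\psi(2\beta_{k+1}-\beta_k)-2\psi(\beta_{k+1})+\psi(\beta_k)}\le1.01 .$$
So all $e^{\psi(\beta_k)}$ can be estimated to relative error $1/(3L)$, as telescoping products, from $L^{O(1)}$ samples. Medians of repetitions reduce the failure probabilities as needed.

Estimate each $\mu_{\beta_k}(Z\ge x)$ within $0.05$, and stop at the first estimate that is at least $1/2$.

If there is no such estimate, return $0$. In this case $\mu_\beta(Z<x)\ge0.45$ at the last grid point. If $\beta\ge nL^2$, then $\mu_\beta$ is concentrated on $\max Z$, so $T(x)=0$. Otherwise $Z$ is the total of the blocks other than $0$, and (7) and (9) give $0.45\sqrt{T(x)}\le e^{-L}$. Returning $0$ is correct in both cases.

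If we stop at $\beta=0$, then $\gamma\ge0.45$. If we stop later, then $\mu_\beta(Z<x)\,\mu_\beta(Z\ge x)\ge0.24$. For block $0$, Lemma 6 gives $\gamma\ge1/(nL^{O(1)})$. We then estimate $\gamma$ from $nL^{O(1)}$ samples, each costing $L^{O(1)}$.

For the other blocks we show that $\gamma\ge L^{-O(1)}$. Make each block with $\beta n_s\Delta_s>1$ a group by itself. Pack the others into groups with $\sum(\beta n_s\Delta_s)^2\le1$. There are $N=L^{O(1)}$ groups.

Turn one sample from $\mu_\beta$ into an independent one, group by group. With probability at least $0.24$, some step takes the total from below $x$ to at least $x$. For a single block, Lemma 6 conditioned on the rest bounds this probability by $L^{O(1)}\gamma$.

For a packed group, Hoeffding's inequality shows that the jump exceeds $u/\beta$ with probability at most $e^{-u^2/2}$. Otherwise a crossing ends in $[x,x+u/\beta]$, which has probability at most $e^u\gamma$. With $u=\sqrt{2\log(10N)}$ we get $0.24\le0.1+L^{O(1)}\gamma$. So $L^{O(1)}$ samples suffice, each costing $nL^{O(1)}$. □

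*Proof of the Theorem.* We first achieve (1) in the settings of 2.) and 3.). A run that exceeds its time budget is aborted and counts as a failure.

2.) If $n<L^{100}$, then $1/p_1=n^{\kappa-1}\le L^{100\kappa}$, and $O(L^2/p_1)$ uniform permutations give (1). Otherwise compute the numbers $x_e$ of Lemma 1. Use cell marks, $b=\lfloor n^{1/3}\rfloor$ and $\tau=n^{3/4}$.

Let $Q$ be the following law. Take $X=D$. For every matching $J$, take an independent sketch $Y_J$ of a uniform bijection $\sigma$ between the rows and columns missed by $J$. Summing over matchings, define
$$\Theta=\sum_{J\subset X}\frac{(n-|J|)!}{n!}\prod_{e\in J}\frac{f_e}{q_e}\;\mathbf E\Big[1_A(J\cup\sigma)\prod_{e\in\sigma}(1-f_e)\ \Big|\ Y_J\Big].$$

Let $P$ be the law obtained by drawing $\pi\sim\nu$ with flagged set $F$, setting $X=D\cup F$, and replacing $Y_F$ by a sketch of $\pi\setminus F$. Then $dP/dQ=\Theta/\theta$, so $\mathbf E_Q\Theta=\theta$.

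Suppose $\theta\ge p_1/L$. By (6) and Lemma 2(ii), $P$ is close to the law $P'$ in which only cells of $M$ are flagged and $\pi$ is then redrawn from $U(\cdot\mid M)$.

Compute the second moment of $dP'/dQ$ with two independent copies $(M,F)$ and $(M',F')$. The sketches contribute the factor $1$ if $F\ne F'$, and at most the factor in Lemma 3 if $F=F'$. By Lemma 4, with the slack noted in the proof of Lemma 5, we get $\chi^2(P'\,\|\,Q)=O(L^{-2})$. Hence $\mathbf E_Q|\Theta-\theta|=O(\theta/L)$. If $\theta<p_1/L$, this expectation is at most $2\theta$.

It remains to evaluate $\Theta$. Let $k=\lceil10\kappa\rceil$. The terms with $|J|\ge k$ have expected total at most the probability that a uniform permutation has at least $k$ flagged cells. This is at most
$$(2\tau L^2/n)^k\le n^{-k/5}\le p_1/L,$$
so we omit them. With probability $1-1/L$ we have $|X|\le L^{11}$. Then $L^{O(\kappa)}$ terms remain, and only their sketches are generated. Since $f_e/q_e\le\tau$, the coefficient of each conditional expectation is at most $1$.

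Each conditional expectation has the form
$$\mathbf E\big[\omega_1\cdots\omega_r\,1(Z_1+\dots+Z_r\ge t')\big],$$
where the pairs $(\omega_s,Z_s)$ are independent, each is uniform on $b$ known values, and $0\le\omega_s\le1$. We evaluate it by a rounded recursion of the kind used in [12]:
$$T_0(x)=1[x\le0],\qquad T_s(x)=\mathbf E\big[\omega_sT_{s-1}(x-Z_s)\big].$$
After each step, round the values down to powers of $1+1/(rL)$, and to $0$ below $e^{-L^2}$. Each $T_s$ is then a nonincreasing step function with $O(rL^3)$ steps. The relative error is $O(1/L)$, and the additive error $re^{-L^2}$ is negligible even after summing over $J$. One term costs $br^2L^{O(1)}=n^{5/3}L^{O(1)}$. Markov's inequality now gives (1) within the stated time.

3.) If $n\ge L^{100}$, draw $\mu$ as in Lemma 5. Otherwise take the whole matrix as block $0$, with $w\equiv1$ and $\mu=U$. Lemma 7 applies in both cases.

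Let $T_0$ and $T_1$ now be the tail functions of block $0$ and of the remaining blocks. Put $\xi(u)=\max\{x:T_0(x)\ge u\}$. Let $\phi(u)=T_1(t-\xi(u))$ for $0<u\le1$, and $\phi(u)=0$ for $u>1$. The function $\phi$ is nonincreasing, and independence gives $\mu(A)=\int_0^\infty\phi(u)\,du$.

For $u\in[Le^{-L},1]$, bisect on the integers in $[-nW,nW+1]$, using Lemma 7 and the known values $1$ and $0$ at the ends. This finds $\hat\xi$ with $\hat T_0(\hat\xi)\ge u>\hat T_0(\hat\xi+1)$. Consequently,
$$\phi\big((1+3/L)u\big)\le T_1(t-\hat\xi)\le\phi\big((1-3/L)u\big).$$
Estimate the middle term by Lemma 7, and form the Riemann sum over the $O(L^2)$ points $u=(1+1/L)^{-k}$ in this range. By monotonicity, it approximates $\mu(A)$ with relative error $O(1/L)$ and additive error $O(Le^{-L})$. This gives (1) in time $nL^{O(1)}$.

1.) For large $C_0$, the error in (1) is at most $\frac\epsilon5\max(\theta,p_1)$. The median of $O(\log(1/\alpha))$ independent runs has this accuracy with probability at least $1-\alpha$. On that event, $H_1$ implies $\hat\theta\le(1+\epsilon/5)p_1$, while $H_2$ implies $\hat\theta\ge(1-\epsilon/5)(1+\epsilon)p_1>(1+\epsilon/2)p_1$. □
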